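# THE COMPLEXITY OF SOLVING MONOTONE SYSTEMS OF EQUATIONS WITH RELATIVE ERRORS IN POLYLOGARITHMIC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a strongly monotone Lipschitz system of $n$ equations with condition number $\kappa$, a method that keeps all its separating half-spaces halves the residual in $O(n\log\kappa)$ exact evaluations. We show that any fixed worst-case relative error $\sigma\in(0,1)$ in the evaluations, measured in the Euclidean norm, destroys this bound. For every $q<\pi/(2\arccos\sigma)$ and all large $\kappa$, every randomized algorithm needs $\kappa^q$ evaluations already in dimension $C(\sigma,q)\log^2\kappa$. An explicit iteration shows that the limiting exponent is sharp. We also show that a number of evaluations polynomial in $n$ and $\log\kappa$ requires $\Omega(\log\kappa/\log\log\kappa)$ bits of relative accuracy, while $\log_2\kappa+1$ bits suffice.

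**AMS Subject Classification:** 65H10, 47H05, 65Y20

**Key Words:** monotone equations, relative error, separating half-spaces, lower bound

## 1. Introduction

Let $F:R^n\to R^n$ be monotone. We study how many evaluations of $F$ are needed to solve

$$F(x)=0. \tag{1.1}$$

Each value $F(y)$ gives a half-space $\{x\mid\langle F(y),x-y\rangle\le0\}$ containing all solutions. Solodov and Svaiter [11] project the iterate onto one such half-space. Wang and Liu [14] keep a second half-space from the preceding step, in order to move closer to the solutions. Keeping all of them leads to cutting-plane methods (see [8]), whose cost is polynomial in $n$ and in the logarithm of the condition number $\kappa$. In contrast, a bound independent of $n$ must grow like a power of $\kappa$. The classical examples proving this have dimension at least the number of evaluations (see [10]).

The method of [14] accepts a fixed relative tolerance in its linear subproblem, but builds its half-spaces from exact values of $F$. We ask how much can be gained from stored information when these values also have a fixed relative error. Relative errors have been studied for gradient methods (see [13]) and, when they are random and unbiased, for monotone problems (see [1]). These analyses do not address the possibility of a cutting-plane bound. Polynomial lower bounds in small dimension are known for feasibility problems when memory is restricted (see [3], [15]). Here memory and arithmetic are unrestricted.

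Our assumptions, with $\kappa\ge2$ and $0\le\sigma<1$, are:

(A1) $\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^2$ and $\|F(x)-F(y)\|\le\kappa\|x-y\|$ for all $x,y$;

(A2) $F$ is accessible only through evaluations of a fixed Borel mapping $\tilde F$ with $\|\tilde F(x)-F(x)\|\le\sigma\|F(x)\|$ for all $x$.

Under (A1), problem (1.1) has a unique solution $x^*$. Let $N(n,\kappa,\sigma)$ be the least number of evaluations with which some randomized algorithm, for every such $F,\tilde F$ and every initial point $x^0$, returns with probability at least $1/2$ a point satisfying

$$\|F(x)\|\le\tfrac12\|F(x^0)\|. \tag{1.2}$$

We write $\log$ for $\log_2$. For exact evaluations, $N(n,\kappa,0)=O(n\log\kappa)$. Our main result, Theorem 4.1, gives for every fixed $\sigma\in(0,1)$

$$N(n,\kappa,\sigma)=\kappa^{p(\sigma)+o(1)},\qquad p(\sigma):=\frac{\pi}{2\arccos\sigma}, \tag{1.3}$$

as $\kappa\to\infty$ and $n/\log^2\kappa\to\infty$. For example, in dimension $\lceil\log^3\kappa\rceil$, an arbitrarily small fixed relative error raises the cost from $O(\log^4\kappa)$ to more than $\kappa$. In that dimension no method improves the exponent of a dimension-free iteration. Theorem 4.2 treats errors that decrease with $\kappa$.

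The main contribution is the lower bound, proved in Sections 3 and 4. Section 2 supplies the upper bound needed to show that it is sharp. The lower bound uses Krylov chains [10] and randomly hidden directions (see [5]). Nested subproblems with multiplying costs occur in [3]. In our construction the nesting takes place inside one strongly monotone mapping and is enforced by the relative error.

We shall use three standard facts. The first is Gershgorin's theorem; for the others see [2] and [6].

**Lemma 1.1.** (1) *If the $k$ columns of $U$ are unit vectors whose pairwise inner products have modulus at most $\beta$, then $\|U^\top U-\mathrm{Id}\|\le k\beta$.*

(2) *If $u$ is uniform on the unit sphere of $R^D$ and $x$ is fixed, then $|\langle u,x\rangle|>\beta\|x\|$ has probability at most $2e^{-D\beta^2/2}$.*

(3) *A half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

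## 2. The Algorithm

The following iteration is a damped fractional sum (see [7]) of all earlier evaluations.

**Algorithm 2.1.** *Step 0.* Take $\alpha\in(0,1)$ with $\delta:=\cos(\pi\alpha/2)-\sigma>0$, and write $(1-z)^{-\alpha}=\sum_{j\ge0}a_jz^j$. Put $k:=0$ and

$$h=\frac{\delta}{8\kappa},\quad T=\Big(\frac{336\,\kappa}{\delta^2(1-\sigma)}\Big)^{1/\alpha},\quad \rho=1-\frac1T,\quad K=\lceil T\ln T\rceil .$$

*Step 1.* Evaluate $\tilde F(x^k)$. If $k=K$, return an iterate with the smallest $\|\tilde F(x^i)\|$.

*Step 2.* Compute

$$x^{k+1}=x^0-h\sum_{i=0}^k a_{k-i}\,\rho^{2(k+1-i)}\tilde F(x^i). \tag{2.1}$$

Increase $k$ by one and return to Step 1.

The analysis uses Zames–Falb multipliers [16] with exponential weights [4], and the continuation argument of [9].

Let $\mathcal S$ be the space of sequences $(u_k)_{k\in\mathbb Z}$ in $R^n$ that vanish for $k<0$ and satisfy $\sum\rho^{-2k}\|u_k\|^2<\infty$. For $|z|=1$ put $\hat u(z)=\sum\rho^{-k}u_kz^k$ and $w=1-\rho z$. Integrating against normalized arc length, define

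$$\langle f,u\rangle_s=\int|w|^{2s}\,\mathrm{Re}\langle\hat f,\hat u\rangle,\qquad\|u\|_s^2=\langle u,u\rangle_s .$$

Note that $\mathrm{Re}\,w>0$ and $1/T\le|w|\le2$.

**Lemma 2.1.** *Assume (A1). If $u\in\mathcal S$, $f_k=F(x^*+u_k)$ and $0<s<1$, then $\langle f,u\rangle_s\ge0$ and $\|f\|_s\le\kappa\|u\|_s$.*

*Proof.* For $t>0$, a geometric series gives

$$\frac t{t+|w|^2}=\frac{t}{t+1+\rho^2-\rho(z+z^{-1})}=\sum_{i\in\mathbb Z}\pi_iz^i,\qquad\pi_i=\pi_{-i}\ge0.$$

The last expansion also converges at $z=\rho$, where it gives $\sum\pi_i\rho^i=1$. By Parseval's identity,

$$\int\frac{|w|^2}{t+|w|^2}\mathrm{Re}\langle\hat f,\hat u\rangle=\frac12\sum_{j,k}\pi_{k-j}\rho^{-k-j}\langle f_k-f_j,u_k-u_j\rangle .$$

The same identity holds for the pairs $(f,f)$ and $(u,u)$. Apply (A1) termwise and integrate in $t$, using

$$|w|^{2s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{|w|^2}{t+|w|^2}\,t^{s-1}dt.\qquad\square$$

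**Theorem 2.1.** *Under (A1) and (A2), Algorithm 2.1 achieves (1.2). Hence $N(n,\kappa,\sigma)=O(\kappa^q)$ for every $q>p(\sigma)$, uniformly in $n$.*

*Proof.* For $0\le k\le K$ write $\tilde F(x^k)=(\mathrm{Id}+E_k)F(x^k)$ with $\|E_k\|\le\sigma$. Put $E_k=0$ for other $k$. For $e\in\mathcal S$ and $0\le h'\le h$, consider the recursion

$$u=e-h'\mathcal Kg(u),\qquad g(u)_k=(\mathrm{Id}+E_k)f_k,\qquad f_k=F(x^*+u_k). \tag{2.2}$$

Here $\mathcal K$ is the convolution in (2.1). It multiplies transforms by $(1-w)w^{-\alpha}$, so its norm for $\|\cdot\|_0$ is at most $T^\alpha$.

Suppose first that $u\in\mathcal S$. We have $|1-w|\le1$, $\mathrm{Re}(|w|^\alpha w^{-\alpha})\ge\cos(\pi\alpha/2)$ and $\|g(u)-f\|_0\le\sigma\|f\|_0$. Lemma 2.1 therefore gives

$$0\le\langle f,u\rangle_{\alpha/2}\le\|f\|_0\|e\|_\alpha-h'\delta\|f\|_0^2+h'\int|w|\,\|\hat f\|^2 .$$

By the same lemma, the last integral is at most

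$$2\|f\|_0\|f\|_\alpha\le2\kappa\|f\|_0\big(\|e\|_\alpha+2h'\|f\|_0\big).$$

Since $h'\kappa\le\delta/8$, it follows that

$$h'\|f\|_0\le\frac3\delta\|e\|_\alpha,\qquad\|u\|_0\le\Gamma\|e\|_0,\qquad\Gamma:=1+\frac{12T^\alpha}\delta. \tag{2.3}$$

We now show that $u\in\mathcal S$ always holds. This is clear for $h'=0$. Suppose it holds for $h'$ and all inputs. Let $u$ solve (2.2) with a step $h''\in[0,h]$ satisfying $|h''-h'|\le1/(4\Gamma\kappa T^\alpha)$, and let $u^{[k]}$ be its truncation after time $k$. Up to time $k$, the sequence $u$ agrees with the solution for step $h'$ and input $e-(h''-h')\mathcal Kg(u^{[k]})$. By (2.3),

$$\|u^{[k]}\|_0\le\Gamma\|e\|_0+\tfrac12\|u^{[k]}\|_0 .$$

Thus $u\in\mathcal S$, and finitely many such steps reach $h$.

Take $h'=h$ and $e_k=\rho^{2\max\{k-K,0\}}(x^0-x^*)$ for $k\ge0$. Then $u_k=x^k-x^*$ for $0\le k\le K$. Put $R_0=\|x^0-x^*\|$. Direct summation, with $\rho^{2K}\le1/T$, gives

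$$\|e\|_0^2\le TR_0^2\rho^{-2K},\qquad\|e\|_1^2\le\frac3TR_0^2\rho^{-2K},\qquad\sum_{k=0}^K\rho^{-2k}\ge\frac T4\rho^{-2K}.$$

Hölder's inequality yields $\|e\|_\alpha^2\le3T^{1-2\alpha}R_0^2\rho^{-2K}$. From (2.3),

$$\min_{k\le K}\|F(x^k)\|\le84\,\kappa\,\delta^{-2}T^{-\alpha}R_0 .$$

Selecting the output by $\tilde F$ loses at most a factor $2/(1-\sigma)$, and $R_0\le\|F(x^0)\|$. This proves (1.2). Finally, $1/\alpha$ can be any number greater than $p(\sigma)$. □

**Remark 2.1.** If $\sigma\le1/(2\kappa)$, the usual cutting-plane argument gives $N(n,\kappa,\sigma)=O(n\log\kappa)$. Indeed,

$$\langle\tilde F(y),y-x^*\rangle\ge\tfrac12\|y-x^*\|^2,\qquad\|\tilde F(y)\|\le2\kappa\|y-x^*\|.$$

So the half-space defined by $\tilde F(y)$ contains the ball of radius $\|y-x^*\|/(4\kappa)$ about $x^*$. Start from the ball of radius $2\|\tilde F(x^0)\|$ about $x^0$ and cut at successive centroids. By Lemma 1.1(3), one of the first $O(n\log\kappa)$ centroids lies within $\|F(x^0)\|/(4\kappa)$ of $x^*$. The centroid with the smallest $\|\tilde F\|$ then satisfies (1.2).

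## 3. The Hard Systems

The system will have $m$ levels with increasing Lipschitz constants. Each level contains many copies of a linear problem that takes $d$ steps to solve. A point that would reveal a new direction at one level activates an unsolved copy at the next. The residual of that copy is large enough for the permitted error to conceal the direction. The costs then multiply to $d^m$.

We begin with the linear problem. A *block* with parameters $d\ge2$, $\nu,\gamma\in(0,1]$ and $\sigma_1\in[0,1)$ consists of real $\ell\times\ell$ matrices $A$, $P$ and $B=PA$, where $\ell\ge d$, such that for all $y\in R^\ell$:

(B1) $\|y\|\le\|Py\|\le\|y\|/\gamma$ and $\|Py-y\|\le\sigma_1\|Py\|$;

(B2) $\langle By,y\rangle\ge\gamma(\|By\|^2+\nu\|y\|^2)$;

(B3) if $1\le k\le d$, $y_i=0$ for $i\ge k$, and $a\in R$, then $r=Ay-ae_1$ satisfies $r_i=0$ for $i>k$ and $\|r\|\ge|a|/3$.

The next lemma rests on the classical growth estimate for polynomials near a corner (compare [12]).

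**Lemma 3.1.** *Let $p>1$ and $\cos(\pi/(2p))<\sigma_1<1$. There is $\gamma=\gamma(p,\sigma_1)$ such that for every $d\ge2$ a block exists with $\nu=(2d)^{-1/p}$.*

*Proof.* Put $\phi=\pi/(2p)$, $\theta=\pi-\phi$ and $\Sigma=\{z\in\mathbb C\mid|z|\le1,\ |\arg z|\le\theta\}$, with $0$ included.

Let $Q$ have degree at most $d$, with $|Q|\le1$ on $\Sigma$. Since $\Sigma$ contains the disc $|z-\frac12|\le\frac12$, Bernstein's growth inequality gives $|Q|\le3^d$ on the unit disc. In the remaining sector $|z|<1$, $|\arg(-z)|<\phi$, the harmonic measure of the arc is $\frac4\pi\mathrm{Re}\arctan((-z)^p)$. The maximum principle gives

$$\ln|Q(-\nu)|\le2\nu^pd\ln3=\ln3.$$

Consequently, every polynomial of degree at most $d$ with $Q(0)=1$ has $\max_{\nu+\Sigma}|Q|\ge1/3$. By the minimax theorem there is one probability measure on $\nu+\Sigma$ for which $\int|Q|^2\ge1/9$ for all such real polynomials. Only finitely many moments are involved, so by Carathéodory's theorem we may take it to have finitely many atoms $z_i$, with masses $m_i$.

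Let $A=\mathrm{diag}(z_i)$, regarded as a real matrix, and let $e_1=(\sqrt{m_i})_i$. Then $\|Q(A)e_1\|\ge1/3$ for these polynomials. As $A$ is invertible, the vectors $e_1,Ae_1,\dots,A^de_1$ are independent. Orthonormalize them and complete the basis. In this basis (B3) holds.

Put $\psi=\arcsin\sigma_1$, $\psi_i=(\psi/\theta)\arg z_i$ and $P=\mathrm{diag}(e^{-\mathrm i\psi_i}/\cos\psi_i)$. We have $|\psi_i|\le\psi$ and $|1-e^{\mathrm i\psi_i}\cos\psi_i|=|\sin\psi_i|\le\sigma_1$. The diagonal entries of $B$ have modulus between $\nu\sin\phi$ and $2/\cos\psi$. Their arguments have modulus at most $\theta-\psi<\pi/2$. Hence (B1) and (B2) hold with $\gamma=\frac14\cos(\theta-\psi)\cos\psi\sin\phi$. □

Next we place many copies of a block in a space of small dimension. Fix a block and $\eta_0\in(0,1]$, and put

$$c=\gamma^2/16,\qquad M=2/\gamma,\qquad\varepsilon=\eta_0\gamma c^2\nu/8 .$$

Choose $\tau\in(0,\varepsilon)$ and a $C^1$ function $\chi:[0,\infty)\to[0,1]$ such that

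$$\chi=0\text{ on }[0,\tau],\qquad\chi=1\text{ on }[\varepsilon,\infty),\qquad0\le t\chi'(t)\le\varepsilon .$$

This is possible because $\int_0^\varepsilon dt/t$ diverges. Fix an integer $s>2/\tau^2$. A last parameter $\beta>0$ will be chosen small, with $s\ell\beta\le\eta_0/2$.

Let $V$ be a finite set. Let $u_{v,i}\in R^D$, for $v\in V$ and $1\le i\le\ell$, be unit vectors whose pairwise inner products have modulus at most $\beta$. They form the columns of a matrix $U$, with submatrices $U_v$ and $U_I$ for $v\in V$ and $I\subseteq V$. By Lemma 1.1(1),

$$\|U_I^\top U_I-\mathrm{Id}\|\le s\ell\beta\qquad\text{if }|I|\le s. \tag{3.1}$$

The matrices $A,P,B$ act on $(R^\ell)^V$ separately in each copy. For $x\ne0$ define

$$z_{v,i}=\mathrm{sign}\langle u_{v,i},x\rangle\,\big(|\langle u_{v,i},x\rangle|-\beta\|x\|\big)_+,\qquad\chi_v=\chi\Big(\frac{\|z_v\|}{\|x\|}\Big),\qquad y_v=\chi_vz_v .$$

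Set $y(0)=0$ and

$$H(x)=UBy(x)+M\big(x-Uy(x)\big). \tag{3.2}$$

Both $y$ and $H$ are positively homogeneous and locally Lipschitz away from $0$, hence Lipschitz. By (3.1), the set $I(x)=\{v\mid\|U_v^\top x\|\ge\tau\|x\|\}$ has fewer than $s$ elements for $x\neq0$. Near $x$, all $y_v$ with $v\notin I(x)$ vanish.

In the next two proofs, $o(1)$ denotes a quantity that tends to zero with $\beta$, for the fixed block and $\eta_0$, uniformly in $V$, $D$, $U$ and the point considered.

**Lemma 3.2.** *If $\beta$ is sufficiently small, depending only on the block and $\eta_0$, then the increments between any two points satisfy*

$$\langle\Delta H,\Delta x\rangle\ge c\big(\|\Delta H\|^2+\|B\Delta y\|^2+\nu\|\Delta x\|^2\big).$$

*Proof.* Take $x\ne0$ outside the null set on which some $|\langle u_{v,i},x\rangle|$ equals $\beta\|x\|$. A dot denotes the derivative in a unit direction $h$. We restrict coefficient vectors to $I=I(x)$ and put $a=U_I^\top h$.

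We have $\dot z=\Theta_0a+o(1)$, where $\Theta_0$ is diagonal with entries $0$ or $1$. Also,

$$\|\dot\chi_vz_v\|\le\varepsilon\big(\|\dot z_v\|+\|z_v\|/\|x\|\big).$$

Both $\|a\|$ and $\|z_I\|/\|x\|$ are at most $1+o(1)$. Therefore $\dot y=\Theta a+\xi$, where $\Theta$ is diagonal with entries in $[0,1]$ and $\|\xi\|\le2\varepsilon+o(1)$. For $\bar h=h-U\dot y$, this gives

$$\begin{aligned}\langle\bar h,U\dot y\rangle&=\langle a-\dot y,\dot y\rangle+o(1)\\&=\langle a-\Theta a,\Theta a\rangle+\langle a-2\Theta a,\xi\rangle-\|\xi\|^2+o(1)\ge-3\varepsilon-o(1).\end{aligned}$$

Now $\dot H=UB\dot y+M\bar h$ and $h=U\dot y+\bar h$. By (B2) and (3.1),

$$\langle\dot H,h\rangle\ge\gamma\|B\dot y\|^2+\gamma\nu\|\dot y\|^2-\|B\dot y\|\|\bar h\|+M\|\bar h\|^2-3M\varepsilon-o(1).$$

We use Young's inequality, the bound $3M\varepsilon\le\gamma\nu/16$, and $\|\dot y\|^2+\|\bar h\|^2\ge\frac12-o(1)$. For small $\beta$ they give

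$$\langle\dot H,h\rangle\ge\frac\gamma2\|B\dot y\|^2+\frac12\|\bar h\|^2+\frac{\gamma\nu}8\ge c\big(\|\dot H\|^2+\|B\dot y\|^2+\nu\big),$$

where the last step uses $\|\dot H\|^2\le4\|B\dot y\|^2+2M^2\|\bar h\|^2$. Integration and Jensen's inequality prove the assertion along almost every segment. Continuity proves it for all segments. □

The two terms of (3.2) can cancel. The next lemma shows that this has little effect on the residual as long as an unsolved copy contributes to it.

**Lemma 3.3.** *Let $\beta$ be sufficiently small, depending only on the block and $\eta_0$. Let $b=ae_{v_0,1}$ with $a\in R$ and $v_0\in V$, and put*

$$f=H(x)-UPb,\qquad r=Ay(x)-b.$$

*If some $v\in V$ satisfies $r_v\ne0$ and $y_{v,i}(x)=0$ for all $i\ge d$, then $\|Pr\|\le(1+\eta_0)\|f\|$.*

*Proof.* We have $f=UPr+M(x-Uy)$. For $x=0$ the claim follows from (3.1), so assume $x\neq0$. Lemma 3.2 gives $c\nu\|x\|\le\|H(x)\|\le\|x\|/c$. Hence

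$$|a|\le2\|f\|+2\|x\|/c,\qquad c\nu\|x\|\le\|f\|+2|a|/\gamma. \tag{3.3}$$

Put $X=\|x\|+|a|$ and $I=I(x)\cup\{v_0\}$. For $w\in I$ let $\varphi_w=Pr_w+M(1-\chi_w)z_w$. By (3.1), $U_I^\top f=\varphi+o(1)X$, and so

$$\|\varphi\|\le\|f\|+o(1)X. \tag{3.4}$$

If $b_w=0$, then $\varphi_w=\chi_wBz_w+M(1-\chi_w)z_w$, and (B2) gives

$$\|\varphi_w\|\ge\|Pr_w\|,\qquad\|\varphi_w\|\ge\gamma\nu\|z_w\|. \tag{3.5}$$

Consider $v_0$. If $\chi_{v_0}<1$, then $\|z_{v_0}\|<\varepsilon\|x\|$, and $\|U_{v_0}^\top x\|\le2\varepsilon\|x\|$ for small $\beta$. From $c\nu\|x\|^2\le\langle f+UPb,x\rangle$ and (3.3), we obtain

$$c\nu\|x\|\le\|f\|+\frac{4\varepsilon}\gamma\big(\|f\|+\|x\|/c\big).$$

By the choice of $\varepsilon$, this implies $\|x\|\le4\|f\|/(c\nu)$. Thus $M(1-\chi_{v_0})\|z_{v_0}\|\le\eta_0\|f\|/2$, which also holds trivially if $\chi_{v_0}=1$. Since $r$ vanishes outside $I$, (3.4) and (3.5) yield

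$$\|Pr\|\le(1+\eta_0/2)\|f\|+o(1)X. \tag{3.6}$$

It remains to bound $X$ by a multiple of $\|f\|$. If $b_v\ne0$, then (B3), (B1) and (3.6) give $|a|\le6\|f\|+o(1)X$. If $b_v=0$, then $y_v\ne0$ and $\|z_v\|\ge\tau\|x\|$, so (3.4) and (3.5) give $\gamma\nu\tau\|x\|\le\|f\|+o(1)X$.

In both cases (3.3) gives $X\le C\|f\|+o(1)X$, with $C$ depending only on the block and $\eta_0$. For small $\beta$, substitution in (3.6) finishes the proof. □

Fix $\beta$ so that both lemmas hold. We now connect the levels. Let $m\ge1$ and $0<\eta\le1/8$, and put

$$G=\frac{48}{\gamma^2c^2\nu\eta^4},\qquad L_j=G^{j-1}. \tag{3.7}$$

Let $W_j=\{1,\dots,\ell\}^j$, ordered lexicographically, with $W_0$ consisting of the empty word. At level $j=1,\dots,m$ we use the preceding construction with $V=W_{j-1}$. Its unit vectors are written $u_w$, $w\in W_j$, and it defines $U_j$, $y_j$ and $H_j$.

For $r\in R^{W_j}$, let $r_{\ge w}$ and $r_{>w}$ be its restrictions to the indicated words. Define

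$$t_w(r)=\Big(\min\big\{\|r_{\ge w}\|-\eta\|r\|,\ \eta\|r\|-\|r_{>w}\|\big\}\Big)_+ .$$

At most one $t_w(r)$ is nonzero. Indeed, if $t_w(r)>0$ and $w'>w$, then $\|r_{\ge w'}\|<\eta\|r\|$. Each $t_w$ is 2-Lipschitz, so

$$\sum_w|t_w(r)-t_w(r')|^2\le8\|r-r'\|^2. \tag{3.8}$$

For $x=(x_1,\dots,x_m)\in(R^D)^m$, set $b_1=e_1$ and, successively,

$$r_j=L_jAy_j(x_j)-b_j,\qquad F_j(x)=L_jH_j(x_j)-U_jPb_j,\qquad b_{j+1}=\eta^{-2}\sum_{w\in W_j}t_w(r_j)\,e_{w1}. \tag{3.9}$$

Here $w1$ is the word $w$ followed by $1$.

**Lemma 3.4.** *With $\mu=c\nu/2$, the mapping $F=(F_1,\dots,F_m)$ is $\mu$-strongly monotone and $\mu G^m$-Lipschitz. Moreover, $\|F(0)\|\le G^m/7$.*

*Proof.* An increment $\Delta b_j$ involves at most two copies, so $\|U_jP\Delta b_j\|\le2\|\Delta b_j\|/\gamma$. Since $\|Ay\|\le\|By\|$,

$$\|\Delta F_j\|^2+\|\Delta r_j\|^2\le2L_j^2\big(\|\Delta H_j\|^2+\|B\Delta y_j\|^2\big)+10\gamma^{-2}\|\Delta b_j\|^2 .$$

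Lemma 3.2 and Young's inequality now give

$$\langle\Delta F_j,\Delta x_j\rangle\ge\frac c2\Big(\nu L_j\|\Delta x_j\|^2+\frac{\|\Delta F_j\|^2+\|\Delta r_j\|^2}{L_j}\Big)-\frac{3\|\Delta b_j\|^2}{\gamma^2c\nu L_j}.$$

The subtracted term is zero for $j=1$. For $j>1$, by (3.7) and (3.8), it is at most $c\|\Delta r_{j-1}\|^2/(2L_{j-1})$. Summing over $j$, we obtain

$$\langle\Delta F,\Delta x\rangle\ge\frac c2\big(\nu\|\Delta x\|^2+G^{1-m}\|\Delta F\|^2\big).$$

This proves strong monotonicity, and gives the Lipschitz constant $2G^{m-1}/c\le\mu G^m$.

At $x=0$ we have $r_j=-b_j$ and $\|b_{j+1}\|\le\|b_j\|/\eta$. Hence $\|F(0)\|\le4\eta^{1-m}/\gamma\le G^m/7$. □

## 4. The Lower Bound

List the words of $\{1,\dots,d\}^m$ in increasing order as $w^1,\dots,w^{d^m}$. Let $w_j^t$ be the prefix of $w^t$ of length $j$. Call $x$ *$t$-blind* if

$$|\langle u_w,x_j\rangle|\le\beta\|x_j\|\qquad\text{for all }j\text{ and all }w\in W_j\text{ with }w\ge w_j^t. \tag{4.1}$$

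The coordinates $z_w$ and $y_{j,w}$ then vanish for these words.

**Lemma 4.1.** *If $x$ is $t$-blind, then $\|F(x)\|\ge1/6$, and there is a vector $g^t(x)$ with*

$$\|g^t(x)-F(x)\|\le\big(\sigma_1(1+\eta_0)^2+8\eta\big)\|F(x)\|.$$

*It is given by a formula involving only $x$, the vectors $u_w$ with $w\in W_j$ and $w<w_j^t$ for $j=1,\dots,m$, and the one further vector $u_{w^t}$.*

*Proof.* We drop the superscript $t$. By induction on $j$, the vector $b_j$ is supported on a single word $v1$ with $v\le w_{j-1}$, and $r_j$ vanishes after $w_j$. Indeed, the first property implies the second by (B3). The second implies the first at level $j+1$, because $t_v(r_j)>0$ requires $(r_j)_{\ge v}\ne0$.

Let $\bar r_j$ and $\bar U_j$ be the parts of $r_j$ and $U_j$ belonging to the copy $w_{j-1}$. Let $\lambda_j$ be the coordinate of $r_j$ at $w_j$. Define

$$g_j=F_j-\bar U_j(P\bar r_j-\bar r_j)-\lambda_ju_{w_j}\quad(j<m),\qquad g_m=F_m-\bar U_m(P\bar r_m-\bar r_m).$$

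Recall that $F_j=U_jPr_j+ML_j(x_j-U_jy_j)$. In $g_j$, the term $\bar U_jP\bar r_j$ has been replaced by $\bar U_j\bar r_j$, and for $j<m$ the contribution of $u_{w_j}$ has been removed. By (4.1), all $y_j$, $b_j$ and $r_j$ are computed from $x$ and the vectors preceding the prefixes. This proves the assertion about the formula.

If $\bar r_j\ne0$, then Lemma 3.3, applied at $L_jx_j$, gives

$$\|r_j\|\le\|Pr_j\|\le(1+\eta_0)\|F_j\|\le2\|F_j\|. \tag{4.2}$$

If $b_j$ lies in the copy $w_{j-1}$, then (B3) and (4.2) give

$$\|b_j\|\le3\|\bar r_j\|\le6\|F_j\|. \tag{4.3}$$

For $j=1$ this proves $\|F(x)\|\ge1/6$. By (B1), (3.1) and (4.2), we also have

$$\|\bar U_j(P\bar r_j-\bar r_j)\|\le\sigma_1(1+\eta_0)^2\|F_j\|.$$

Finally, let $j<m$ and $\lambda_j\ne0$. If $|\lambda_j|\le2\eta\|r_j\|$, then $|\lambda_j|\le4\eta\|F_j\|$ by (4.2). Otherwise $t_{w_j}(r_j)=\eta\|r_j\|$, because $r_j$ vanishes after $w_j$. In that case $b_{j+1}$ lies in the copy $w_j$ and has norm $\|r_j\|/\eta$. By (4.3),

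$$|\lambda_j|\le\|r_j\|\le6\eta\|F_{j+1}\|.$$

Thus $\sum_{j<m}\lambda_j^2\le52\eta^2\|F\|^2$, and the error bound follows. □

**Lemma 4.2.** *There is a constant $C$, depending only on the block and $\eta_0$, with the following property. If $\sigma_1(1+\eta_0)^2+8\eta\le\sigma$, $G^m\le\kappa$ and $n\ge C\log^2\kappa$, then*

$$N(n,\kappa,\sigma)\ge\frac{d^m}{\lceil\log\kappa\rceil}.$$

*Proof.* Since $m\le\log\kappa$, we can choose $D=O(\log\kappa)$ so that

$$4m\ell^{2m}e^{-D\beta^2/2}<\frac1{2\kappa}. \tag{4.4}$$

Choose $C$ so that $mD\le n$. We may assume $n=mD$: on additional coordinates $x'$, append $\mu x'$ to $F$ and report it exactly.

Define $\tilde F(x)=g^{t(x)}(x)$, where $t(x)$ is the least $t$ for which $x$ is $t$-blind. Put $\tilde F(x)=F(x)$ if there is no such $t$. By Lemmas 3.4 and 4.1, the pair $F/\mu,\tilde F/\mu$ satisfies (A1) and (A2) whenever the vectors at each level have pairwise inner products of modulus at most $\beta$.

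Consider any algorithm making fewer than $d^m$ evaluations, and count its output as one more query. Draw all $u_w$ independently and uniformly from the unit sphere of $R^D$. Run the algorithm with simulated answers: at call $t$, evaluate the formula for $\tilde F/\mu$ with the inner products in (4.1) replaced by zero.

If the query is $t$-blind, this replacement changes neither its coordinates $z_w$ nor $t(x)$, so the simulated answer is the true one. In every case the answer involves only vectors $u_w$ with $w<w_j^t$, and possibly $u_{w^t}$. For $t'>t$ we have $w_j^{t'}\ge w_j^t$ and $w^{t'}>w^t$. It follows that the $t$-th simulated query is independent of all the vectors occurring in (4.1).

Apply Lemma 1.1(2) to these queries and vectors, and to all pairs of vectors at the same level. There are at most $2m\ell^{2m}$ events. By (4.4), with probability greater than $1-1/(2\kappa)$, the inner-product condition holds and the $t$-th query is $t$-blind for every $t$. On this event the true and simulated runs coincide. By averaging and Lemma 4.1, there is one admissible choice of the vectors for which the output satisfies

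$$\Pr\big(\|F(x)\|<1/6\big)<\frac1{2\kappa}. \tag{4.5}$$

Now take an algorithm that achieves (1.2) in $N$ evaluations with probability at least $1/2$. Run it $\lceil\log\kappa\rceil$ times, starting from $0$ and restarting from each output. With probability at least $1/(2\kappa)$ all runs succeed, and the final residual is at most $\|F(0)\|/\kappa\le1/7$. By (4.5), $N\lceil\log\kappa\rceil\ge d^m$. □

The main result follows by choosing long blocks.

**Theorem 4.1.** *Let $0<\sigma<1$ and $q<p(\sigma)=\pi/(2\arccos\sigma)$. There is $C=C(\sigma,q)$ such that*

$$N(n,\kappa,\sigma)\ge\kappa^q\qquad\text{whenever }\kappa\ge C\text{ and }n\ge C\log^2\kappa .$$

*Consequently, (1.3) holds as $\kappa\to\infty$ and $n/\log^2\kappa\to\infty$.*

*Proof.* Choose $p$ with $\max\{q,1\}<p<p(\sigma)$, and then $\sigma_1$ with $\cos(\pi/(2p))<\sigma_1<\sigma$. Choose $\eta_0$ and $\eta$ so small that $\sigma_1(1+\eta_0)^2+8\eta\le\sigma$.

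For the blocks of Lemma 3.1, formula (3.7) gives $G=C_1(2d)^{1/p}$, where $C_1$ does not depend on $d$. Fix $d$ so large that $q':=\log d/\log G>q$. Lemma 4.2, with $m=\lfloor\log\kappa/\log G\rfloor$, gives

$$N(n,\kappa,\sigma)\ge\frac{\kappa^{q'}}{d\lceil\log\kappa\rceil}\ge\kappa^q$$

for all large $\kappa$. Together with Theorem 2.1, this proves (1.3). □

A block of length two gives a bound that is uniform in $\sigma$.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for $0<\sigma\le1/2$, $\kappa\ge\sigma^{-C}$ and $n\ge C\log^2\kappa$,*

$$N(n,\kappa,\sigma)\ge\frac{\kappa^{1/(C\log(1/\sigma))}}{4\log\kappa}.$$

*In particular, if $0<\sigma(\kappa)<1$ and $N(n,\kappa,\sigma(\kappa))$ is bounded by a polynomial in $n$ and $\log\kappa$, then*

$$\log\frac1{\sigma(\kappa)}=\Omega\Big(\frac{\log\kappa}{\log\log\kappa}\Big).$$

*Proof.* Take $d=\ell=2$, $P=\mathrm{Id}$ and $Ay=(y_1,y_2-y_1)$. Then $\langle Ay,y\rangle\ge\frac12\max\{\|y\|^2,\|Ay\|^2\}$, and (B3) is immediate. So this is a block with $\sigma_1=0$, $\nu=1$ and $\gamma=1/4$.

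Take $\eta_0=1$ and $\eta=\sigma/8$. Then $G\le\sigma^{-C}$ for an absolute constant $C$, and the constant in Lemma 4.2 is also absolute. That lemma, with $m=\lfloor\log\kappa/\log G\rfloor$, gives the first assertion.

For the second, take $n=\lceil C\log^2\kappa\rceil$. Since $N$ is nondecreasing in $\sigma$, the first assertion forces $\sigma(\kappa)<1/2$ for large $\kappa$. Then either $\kappa<\sigma(\kappa)^{-C}$, or the first assertion gives $\log\kappa/\log(1/\sigma(\kappa))=O(\log\log\kappa)$. Both cases imply the claim. □

**Remark 4.1.** By Remark 2.1, the accuracy $\log(1/\sigma)=\log\kappa+1$ is sufficient for a polynomial bound. Theorem 4.2 therefore determines the necessary number of bits up to a factor $O(\log\log\kappa)$.

**Remark 4.2.** The lower bounds concern worst-case errors in norm, and the mapping $\tilde F$ constructed above need not be continuous. They make no claim about unbiased random errors or componentwise rounding. The constant in Theorem 4.1 is very large, and we do not know whether the dimension $\log^2\kappa$ can be reduced.
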